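\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep,topsep=0.3em,label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\newcommand{\gckc}{\ensuremath{\gamma\mathrm{C}k\mathrm{C}}\xspace}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gain}{\mathrm{Gain}}
\newcommand{\loss}{\mathrm{Loss}}

\title{A 2-Approximation for Colorful $k$-Center with\\
Optimal Dependence on the Outlier Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colorful $k$-Center is a model of fair clustering in which $k$ balls of smallest possible radius must cover all but $z_\ell$ points of color $\ell$, for each of $\gamma$ colors. On $n$ points, Anegg, Angelidakis, Kurpisz, and Zenklusen obtained a $4$-approximation in time $n^{O(\gamma)}$, and Jia, Sheth, and Svensson a $3$-approximation in time $n^{O(\gamma^2)}$. We give a randomized $2$-approximation with running time $2^{\poly(\gamma)}\cdot n^{O(1)}\cdot\prod_\ell(z_\ell+1)$, which is at most $n^{\gamma+O(1)}$ for fixed $\gamma$. If each budget $z_\ell$ may be exceeded by a factor of $1+\varepsilon$, the product can be replaced by $\varepsilon^{-\gamma}$. The algorithm is then fixed-parameter tractable in the number of colors, and it still opens at most $k$ centers. The method extends to the lottery model of Harris, Pensyl, Srinivasan, and Trinh.

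The factor $2$ is best possible, and we show that the dependence on the budgets is too: under the Strong Exponential Time Hypothesis, no constant-factor approximation runs in time $O(n^{\gamma-1-\xi})$ for any $\xi>0$, even on the real line.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric space on $n$ points, and write $B(C,r)$ for the set of points within distance $r$ of $C\subseteq X$. The $k$-Center problem asks for a set $C$ of at most $k$ centers and a smallest radius $r$ with $B(C,r)=X$. It has $2$-approximations~\cite{Gon85,HS85}, and achieving any smaller factor is NP-hard~\cite{HN79}. The same is true of Robust $k$-Center, where a given number of outliers may stay uncovered. There, the factor $3$ of Charikar et al.~\cite{CKMN01} was lowered to $2$ in~\cite{CGK16,HPST19}.

A single bound on the number of outliers allows all of them to come from one group of the population. Bandyapadhyay et al.~\cite{BIPV19} therefore proposed to give each group its own requirement.

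\begin{definition}[$\gamma$-Colorful $k$-Center (\gckc)~\cite{BIPV19}]
An instance consists of $(X,d)$, a positive integer $k$, color classes $X_1,\dots,X_\gamma\subseteq X$, and integers $0\le m_\ell\le|X_\ell|$. A \emph{solution of radius $r$} is a set $C\subseteq X$ with $|C|\le k$ and $|B(C,r)\cap X_\ell|\ge m_\ell$ for all $\ell\in[\gamma]$. We seek a solution of minimum radius, and denote this radius by $r^*$.
\end{definition}

The classes may overlap. We call $z_\ell:=|X_\ell|-m_\ell$ the \emph{outlier budget} of color $\ell$, and set
\[
\Lambda:=\prod_{\ell\in[\gamma]}(z_\ell+1)\le(n+1)^\gamma .
\]

Bandyapadhyay et al.\ reach radius $2r^*$ in polynomial time, but with $k+\gamma-1$ centers. The first algorithms for general metrics that respect the bound $k$ were found independently by Anegg, Angelidakis, Kurpisz, and Zenklusen~\cite{AAKZ22}, who achieve factor $4$ in time $n^{O(\gamma)}$, and by Jia, Sheth, and Svensson~\cite{JSS22}, who achieve factor $3$ in time $n^{O(\gamma^2)}$ and ask whether $2$ is possible. We know of no better published guarantees. Later work treated knapsack and matroid constraints on the centers~\cite{AVZ22}. For unbounded $\gamma$, every finite factor is NP-hard~\cite{AAKZ22}.

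The algorithms of~\cite{AAKZ22,JSS22} are expensive for two separate reasons. First, they solve a $\gamma$-dimensional knapsack problem. This problem is present even if the input consists of far-apart clusters, and a dynamic program solves it in time $\poly(n)\cdot\Lambda$. Second, they enumerate tuples of $\Omega(\gamma)$ centers. The cost of this enumeration does not decrease when the budgets are small or may be slightly exceeded. This raises the following question.
\begin{center}
\emph{Can \gckc be $2$-approximated in essentially the time needed for the knapsack problem inside it?}
\end{center}
We show that it can. Our method also applies to the lottery model of Harris et al.~\cite{HPST19}, in the colorful form given to it in~\cite{AAKZ22}.

\begin{definition}[Fair \gckc~\cite{HPST19,AAKZ22}]
Given a \gckc instance and $p\in[0,1]^X$, find a smallest radius $r$ and a distribution over solutions $C$ of radius $r$ under which $\Pr[u\in B(C,r)]\ge p(u)$ for every $u\in X$.
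\end{definition}

For this problem, \cite{AAKZ22} gives a $4$-approximation in time $\poly(I)\cdot n^{O(\gamma)}$, where $I$ is the input length.

\subsection{Our results}

Throughout, the constants hidden in $O(\cdot)$ and $\poly(\cdot)$ in our upper bounds are absolute. In particular, they do not depend on $\gamma$. Our algorithms are randomized and succeed with probability at least $1-2^{-n}$.

\begin{theorem}\label{thm:main}
\gckc has a randomized $2$-approximation with running time $2^{\poly(\gamma)}\cdot n^{O(1)}\cdot\Lambda$, and hence with running time $2^{\poly(\gamma)}\cdot n^{\gamma+O(1)}$.
\end{theorem}

No constraint is violated in Theorem~\ref{thm:main}. It is the case $\delta=0$ of the following trade-off.

\begin{theorem}\label{thm:tradeoff}
Given a \gckc instance and $\delta\in\{0,\dots,n\}^\gamma$, a randomized algorithm finds in time
\[
2^{\poly(\gamma)}\cdot n^{O(1)}\cdot\prod_{\ell\in[\gamma]}\Big(1+\frac{z_\ell}{\delta_\ell+1}\Big)
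\]
a set $C$ of at most $k$ centers with $|X_\ell\setminus B(C,2r^*)|\le z_\ell+\delta_\ell$ for all $\ell$. In particular, for $\varepsilon\in(0,1]$, time $2^{\poly(\gamma)}\cdot\varepsilon^{-\gamma}\cdot n^{O(1)}$ suffices to leave at most $(1+\varepsilon)z_\ell$ points of each color uncovered.
\end{theorem}

Thus, for constant $\varepsilon$, the number of colors leaves the exponent of $n$ altogether, whatever the value of $k$. A superpolynomial dependence on $\gamma$ must remain for $\varepsilon<1$, because the NP-hard instances of~\cite{AAKZ22} have $z_\ell=1$ for all $\ell$. For the lottery model we pay a second factor of $\Lambda$.

\begin{theorem}\label{thm:fair}
Fair \gckc has a randomized $2$-approximation with running time $2^{\poly(\gamma)}\cdot\poly(I)\cdot\Lambda^2$.
\end{theorem}

Finally, the exponent in Theorem~\ref{thm:main} is optimal up to an additive constant under the Strong Exponential Time Hypothesis (SETH), which we take in its version for randomized algorithms.

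\begin{theorem}\label{thm:hard}
Fix $\gamma\ge3$, $\rho\ge1$, and $\xi\in(0,1)$. Under SETH, \gckc has no $\rho$-approximation with running time $O(n^{\gamma-1-\xi})$, even on the real line and with disjoint color classes.
\end{theorem}

By taking $\gamma$ large, we see that $\Lambda$ cannot be replaced by $\Lambda^{1-\xi}$ in Theorem~\ref{thm:main}. By also taking $\varepsilon=1/(n+1)$, we see that $\varepsilon^{-\gamma}$ cannot be replaced by $\varepsilon^{-(1-\xi)\gamma}$ in Theorem~\ref{thm:tradeoff}. Both statements persist if $2^{\poly(\gamma)}$ is replaced by an arbitrary function of $\gamma$.

\medskip\noindent\textbf{Note:} Our factor $2^{\poly(\gamma)}$ is $2^{O(\gamma^{21})}$, and we have not optimized it. The algorithms of~\cite{AAKZ22,JSS22} are deterministic, and their time bounds are smaller than ours when $\gamma$ grows as fast as $\log n$.

\subsection{Outline of the technique and organization}

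We grow disjoint clusters around random pivots and compare them with the set $Y$ covered by an optimal solution. A pivot in $Y$ may pick up outliers, which is a gain. A pivot outside $Y$ may take away points of $Y$, which is a loss. Gains create slack in the budgets. We ignore all balls that are light compared with this slack. This is affordable because light optimal balls can be given up, and once $\gamma$ of them have been given up, the algorithm of~\cite{BIPV19} finishes the job. When only heavy balls are used, losses are either negligible or can be avoided, at a cost in probability that is matched by gains.

Our main contribution is a sharp form of this statement. For some vector $g$, the process ends with slack about $g_\ell$ in each color with probability about $\prod_\ell 1/g_\ell$. Given such slack, it suffices to solve the knapsack problem approximately, in time about $\prod_\ell(z_\ell+1)/g_\ell$. So $g$ cancels when the number of trials is multiplied by the cost of a trial.

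Several ingredients come from earlier work. The term \emph{flower}, and the idea of paying for losses with outliers that flowers cover, are due to Jia et al.~\cite{JSS22}, who find such flowers by enumeration. Ding, Yu, and Wang~\cite{DYW19} used random centers to get factor $2$ with $(1+\varepsilon)z$ outliers of one color, in time exponential in $k$. Our marking step is in the style of Luby~\cite{Luby86}, and the use of symmetry between a pivot and its neighbors recalls the analysis of Ailon, Charikar, and Newman~\cite{ACN08}. The passage to the lottery model through duality is that of~\cite{AAKZ22}.

Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:tradeoff}, Section~\ref{sec:lottery} proves Theorem~\ref{thm:fair}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Two subroutines are deferred to Appendix~\ref{app}.

\section{A 2-approximation for \texorpdfstring{\gckc}{Colorful k-Center} in time \texorpdfstring{$2^{\poly(\gamma)}\cdot n^{O(1)}\cdot\Lambda$}{linear in the product of the budgets}}\label{sec:alg}

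Fix a radius $r$. Let $\B:=\{B(v,r):v\in X\}$, and let $w_\ell$ be the indicator function of $X_\ell$. The lemmas of this section hold for every family $\B$ of subsets of $X$, whose members we call \emph{balls}, and for all weights $w_\ell:X\to\Z_{\ge0}$. We need this generality in Section~\ref{sec:lottery}.

The \emph{flower} $F(v)$ is the union of all balls containing $v$, and $F(S):=\bigcup_{v\in S}F(v)$. In the metric case, $F(v)\subseteq B(v,2r)$. We assume that there is a \emph{reference solution}, that is, a family of at most $k$ balls whose union $Y^*$ satisfies $w_\ell(X\setminus Y^*)\le z_\ell$ for all $\ell$. We put $b_\ell:=z_\ell+\delta_\ell+1$. Our goal is to find at most $k$ flowers that leave $w_\ell$-weight less than $b_\ell$ uncovered, for all $\ell$.

Let $K_0$ be a sufficiently large absolute constant. Let $K$ be the least integer with $K\ge\max\{K_0,\gamma^3\}$ and $2^{K^7}\ge n+|\B|+\sum_\ell(w_\ell(X)+b_\ell)$. We use the parameters
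\[
L:=K^7,\quad M:=L^4,\quad \eta:=\frac1{4\gamma},\quad R:=\frac{2^K}{\eta^2},\quad \zeta:=\frac1{64RM},\quad \Delta:=2^{K^4}.
\]
Note that $\log R=O(K)$. If $|\B|$, the weights, and the $b_\ell$ are polynomial in $n$, then $L=O(\gamma^{21}+\log n)$, and so
\begin{equation}\label{eq:L}
2^{O(L)}=2^{\poly(\gamma)}\cdot n^{O(1)} .
\end{equation}

\subsection{Reduction to finding a good state}

A \emph{state} consists of disjoint \emph{clusters} and of the set $U$ of points that lie in no cluster. Each cluster is contained in the flower of a point, called its \emph{pivot}. A \emph{scale} is a vector $\sigma$ in
\[
\Sigma:=\{\eta2^i,\ \eta R2^i : i=0,\dots,L\}^\gamma .
\]
Given $U$ and $\sigma$, we define $\mu(v):=\sum_\ell w_\ell(v)/\sigma_\ell$, so that $\mu(X)\le2^L/\eta$. A ball $B$ is \emph{active} if $\mu(B\cap U)\ge1$. Let $V$ be the set of points of $U$ that lie in an active ball. For $v\in V$, let $N(v)$ be the set of points of $U$ that share an active ball with $v$. Thus $v\in N(v)$, and $u\in N(v)$ if and only if $v\in N(u)$. If $V\neq\emptyset$, we put $D:=\max_{v\in V}\mu(N(v))\ge1$.

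\begin{algorithm}[ht]
\DontPrintSemicolon
Start with $U=X$, no clusters, and an arbitrary $\sigma\in\Sigma$.\;
\For{each of $M$ rounds}{
With probability $1/M$, draw $(\sigma,j)$ uniformly from $\Sigma\times\{0,\dots,2L\}$. Otherwise, keep $\sigma$ and set $j:=0$.\;
\If{$V\ne\emptyset$}{
Set $t:=2^{-j}/(16D)$, and mark each $v\in V$ independently with probability $t\mu(v)$.\;
Every $v$ that is the only marked point of $N(v)$ becomes the pivot of a new cluster.\;
Every $u\in V$ with a new pivot in $N(u)$ joins the cluster of the first such pivot, in a fixed order of $X$, and leaves $U$.\;
}}
\caption{Random clustering}\label{alg}
\end{algorithm}

In every round of Algorithm~\ref{alg} we have $t\mu(N(v))\le1/16$ for all $v\in V$. We want the algorithm to pass through a state of the following kind.

\begin{definition}[$g$-good state]\label{def:good}
Let $g\in\Z_{\ge1}^\gamma$. A state is \emph{$g$-good} if there is a family $\mathcal W$, consisting of clusters and of sets $B\cap U$ with $B\in\B$, whose union $W$ satisfies
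\[
W\subseteq F(Y^*)\qquad\text{and}\qquad w_\ell(X\setminus W)\le b_\ell-g_\ell/2\quad\text{for all }\ell\in[\gamma],
\]
and such that
\begin{enumerate}
\item\label{good:lp} $|\mathcal W|\le k-\gamma$, or
\item\label{good:dp} $|\mathcal W|\le k$ and $\mathcal W$ contains only clusters.
\end{enumerate}
\end{definition}

Let $\mathcal G$ be the set of vectors $g\in\{1,2,4,\dots,2^L\}^\gamma$ with $(\delta_\ell+1)/2\le g_\ell\le2b_\ell$ for all $\ell$. Then $|\mathcal G|\le(L+1)^\gamma\le2^L$. The following is our main lemma, and we prove it in Subsection~\ref{sec:key}.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0\ge1$ such that, for some $g\in\mathcal G$, Algorithm~\ref{alg} passes through a $g$-good state with probability at least $2^{-c_0L}\prod_\ell(\delta_\ell+1)/g_\ell$.
\end{lemma}

The two cases of Definition~\ref{def:good} are handled by the next two lemmas, which are proved in Appendix~\ref{app}.

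\begin{lemma}[\cite{BIPV19}]\label{lem:lp}
Consider a set system with $\gamma$ non-negative rational weight functions, each with a covering requirement. If $k'$ sets meet all requirements, then at most $k'+\gamma$ flowers that meet all requirements can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:dp}
Given $g\in\mathcal G$ and a state that is $g$-good by case~\ref{good:dp}, one can find at most $k$ clusters that leave $w_\ell$-weight less than $b_\ell$ uncovered for all $\ell$, in time $2^{O(L)}\prod_\ell b_\ell/g_\ell$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
For every distance $r$ occurring in $(X,d)$ and every $g\in\mathcal G$, we run Algorithm~\ref{alg} independently $\lceil n2^{c_0L}\prod_\ell g_\ell/(\delta_\ell+1)\rceil$ times. To each of the $M+1$ states of each run we apply two procedures. The first is that of Lemma~\ref{lem:dp}. The second, used if $k\ge\gamma$, is that of Lemma~\ref{lem:lp}, with $k'=k-\gamma$ and requirements $w_\ell(X)-b_\ell+1$, on the system formed by the clusters and the sets $B\cap U$. A flower of this system is a cluster or is contained in a flower of $\B$. Hence, if either procedure succeeds, we obtain a set $C$ of at most $k$ centers with $|X_\ell\setminus B(C,2r)|\le z_\ell+\delta_\ell$ for all $\ell$. We check this condition and return a set $C$ found for the smallest $r$.

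For $r=r^*$ a reference solution exists. By Lemma~\ref{lem:key}, with probability at least $1-e^{-n}$, a run made for the right vector $g$ passes through a $g$-good state, and then one of the procedures succeeds. The time spent on a pair $(r,g)$ is
\[
2^{O(L)}\cdot\prod_\ell\frac{g_\ell}{\delta_\ell+1}\cdot\prod_\ell\frac{b_\ell}{g_\ell}
=2^{O(L)}\cdot\prod_\ell\Big(1+\frac{z_\ell}{\delta_\ell+1}\Big).
\]
There are $2^{O(L)}$ pairs, so \eqref{eq:L} gives the general bound. The special cases are $\delta=0$ and $\delta_\ell=\lfloor\varepsilon z_\ell\rfloor$. In the latter, each factor of the product is at most $2/\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

We define a \emph{guided process} that knows the reference solution. It forms clusters exactly as Algorithm~\ref{alg} does, but it chooses $\sigma$ and $j$ deliberately and biases the marks. All ties are broken by fixed rules. We show that the guided process reaches a good state with probability at least $1/2$. Then we bound from below the probability that Algorithm~\ref{alg} imitates it.

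\paragraph{Gains and losses.}
The process keeps a family of \emph{pending} balls, initially the reference solution. Let $Y$ be the set of points of $U$ that lie in a pending ball. We will ensure that all pending balls are active at the start of each round, so that $Y\subseteq V$.

A pivot is \emph{correct} if it lies in $Y$ at the start of its round. For a given round, $\gain$ is the set of points outside $Y$ that join clusters of correct pivots, and $\loss$ is the set of points of $Y$ that join other clusters. After the round, each correct pivot is \emph{matched} to a pending ball containing it, and this ball stops being pending. As the ball was active, it contains no other pivot of the round, and all its points have left $U$. Between rounds, a pending ball may also be \emph{dropped}, after which it is no longer pending.

Let $W$ be the union of $Y$ and the clusters of all correct pivots. Initially $W=Y^*$, and we always have $W\subseteq F(Y^*)$. A round adds $\gain$ to $W$ and removes $\loss$ from it. Dropping a ball $O$ removes at most $O\cap U$. Define the \emph{slack} $s_\ell$ as $\delta_\ell+1$ plus the $w_\ell$-weight of all points gained so far. Then $s_\ell\le2^L$, and
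\begin{equation}\label{eq:balance}
w_\ell(X\setminus W)\le b_\ell-s_\ell+\sum_{\text{rounds}}w_\ell(\loss)+\sum_{O\text{ dropped}}w_\ell(O\cap U),
\end{equation}
where each set $O\cap U$ is taken at the time of the drop.

\paragraph{Choosing the scale.}
For each color, the process stores an earlier value $\hat s_\ell$ of the slack, initially $\delta_\ell+1$. The \emph{level} $g_\ell$ is the largest power of two not exceeding $\hat s_\ell$. If $s_\ell-\hat s_\ell\ge\eta\sigma_\ell$ at the end of a round with scale $\sigma$, then color $\ell$ \emph{advances}, meaning that we set $\hat s_\ell:=s_\ell$.

Some pending balls are designated as \emph{targets}. Initially there are none, and a target remains one as long as it is pending. Color $\ell$ \emph{blocks} a target $O$ if $w_\ell(O\cap U)\ge\eta g_\ell$. A color is \emph{critical} if it blocks some target. Between rounds, the scale is kept equal to
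\[
\sigma_\ell:=\begin{cases}\eta g_\ell&\text{if $\ell$ is critical,}\\ \eta Rg_\ell&\text{otherwise.}\end{cases}
\]
In particular, every blocked target is active. Initially and after each round, we repeatedly apply the first applicable rule of the following list.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item\label{r1} If no ball is pending, or $\gamma$ balls have been dropped, the process \emph{stops}.
\item\label{r2} If some target is blocked by no color, drop it.
\item\label{r3} If some pending ball is inactive, make it a target.
\item\label{r4} If $D\le\Delta^2$ and this rule has not been used before, make every pending ball a target.
\end{enumerate}
Rule~\ref{r3} is only reached when all targets are active, so it always creates a new target. Hence only finitely many rules are applied. If the process has not stopped, all pending balls are then active, and the next round begins. We call the time before the use of~\ref{r4} \emph{early}.

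\begin{observation}\label{obs:targets}
At any early time there are at most $\gamma+1$ targets. In an early round there are at most $\gamma$ targets, their points in $U$ have total $\mu$-weight at most $\gamma^2R$, and $t\le\Delta^{-2}$.
\end{observation}
\begin{proof}
A ball $O$ chosen by~\ref{r3} satisfies $w_\ell(O\cap U)<\sigma_\ell\le\eta Rg_\ell$ for all $\ell$ just before it becomes a target. So no color that blocks another target blocks $O$. As $U$ shrinks and levels grow, the set of colors blocking a target can only shrink. These sets are therefore pairwise disjoint. They are non-empty whenever~\ref{r3} is reached or a round starts, which gives both counts. Each target keeps satisfying $w_\ell(O\cap U)\le\eta Rg_\ell\le R\sigma_\ell$, so $\mu(O\cap U)\le\gamma R$. Finally, $D>\Delta^2$ in an early round.
\end{proof}

\paragraph{Choosing the marks.}
Consider a round. For $v\in V$, let $c(v)$ be the weight of the neighbors of $v$ on the other side of $Y$. That is, $c(v):=\mu(N(v)\setminus Y)$ if $v\in Y$, and $c(v):=\mu(N(v)\cap Y)$ otherwise. Define
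\[
A:=\{v\in Y:c(v)\ge\tfrac12\},\qquad H:=\{v\in V\setminus Y:c(v)\ge\tfrac12\},
\]
\[
a:=t\sum_{y\in A}\mu(y)c(y),\qquad h:=t\mu(H).
\]
Let $E$ be the set of $y\in A$ for which $N(y)\setminus Y$ contains a marked point. Under independent marking, $\E[\mu(E)]\le a$. The next observation is the reason for ignoring inactive balls.

\begin{observation}\label{obs:loss}
If no point of $H$ is marked, then $\loss\subseteq E$.
\end{observation}
\begin{proof}
Let $y\in Y$ join the cluster of a pivot $u\notin Y$, and let $B$ be an active ball containing both. Since $u\notin H$, we have $\mu(B\cap Y)<1/2$. Hence $c(y)\ge\mu((B\cap U)\setminus Y)>1/2$, and so $y\in E$.
\end{proof}

The guided process takes the least $j\ge0$ for which $a\le\zeta$ and $h\le1/64$. Both $a$ and $h$ are at most $2^{-j}\mu(X)$, and $\mu(X)/\zeta\le2^{2L}$, so $j\le2L$. The round is \emph{lucky} if $j\ge1$ and $a>\zeta/2$, and \emph{ordinary} otherwise. By the minimality of $j$,
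\begin{equation}\label{eq:damped}
h>1/128\quad\text{in every ordinary round with }j\ge1 .
\end{equation}

Let $\pi$ be the product distribution of the marks that Algorithm~\ref{alg} uses for this $\sigma$ and $j$. In an ordinary round, the guided process draws the marks from $\pi$ conditioned on no point of $H$ being marked. For a lucky round and $y\in A$, let $\mathcal E_y$ be the event that $y$ is marked and
\begin{enumerate}[label=(\alph*)]
\item\label{e1} no other point of $A\cup H\cup N(y)$ is marked,
\item\label{e2} the points $u\in N(y)\setminus Y$ with a marked point in $N(u)\setminus\{y\}$ have $\mu$-weight at most $c(y)/2$, and
\item\label{e3} $\mu(E)\le8\zeta$.
\end{enumerate}
These events are disjoint by~\ref{e1}. The guided process draws an outcome from their union, giving $\omega\in\mathcal E_y$ a probability proportional to $c(y)\pi(\omega)$. If the outcome lies in $\mathcal E_y$ with $c(y)>\Delta$, the round is a \emph{jump}.

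The process \emph{aborts} if a point of a target is marked in an early round that is not a jump. It also aborts if it has not stopped after $M$ rounds. This completes its definition. The next two lemmas concern a single round, conditioned on the past.

\begin{lemma}\label{lem:lucky}
The distribution in a lucky round is well defined, and it gives each $\omega\in\mathcal E_y$ probability at most $(4c(y)/\zeta)\,\pi(\omega)$. For such an outcome, $\mu(\loss)\le8\zeta$, and some color $\ell$ advances to a level $g'_\ell\ge\eta\sigma_\ell c(y)$.
\end{lemma}
\begin{proof}
Condition $\pi$ on $y$ being marked. As $t\mu(A)\le2a\le2\zeta$, condition~\ref{e1} fails with probability at most $2\zeta+1/64+1/16\le1/8$. The weight in~\ref{e2} has expectation at most $c(y)/16$. The weight in~\ref{e3} has expectation at most $\zeta$, because $E$ does not depend on the mark of $y$. By Markov's inequality, each of these two conditions fails with probability at most $1/8$. Hence $\pi(\mathcal E_y)\ge t\mu(y)/2$, and the normalizing constant is $\sum_{y\in A}c(y)\pi(\mathcal E_y)\ge a/2>\zeta/4$.

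The bound on the loss follows from Observation~\ref{obs:loss}. By~\ref{e1}, the point $y$ is a correct pivot, and by~\ref{e2}, $\mu(\gain)\ge c(y)/2$. So some color has
\[
w_\ell(\gain)\ge\frac{\sigma_\ell c(y)}{2\gamma}=2\eta\sigma_\ell c(y)\ge\eta\sigma_\ell .
\]
This color advances, and its new level is at least $s_\ell/2\ge\eta\sigma_\ell c(y)$.
\end{proof}

\begin{lemma}\label{lem:ordinary}
In an ordinary round:
\begin{enumerate}
\item\label{o1} $\E[\mu(\loss)]\le\zeta$;
\item\label{o2} if $j=0$, each $v\in V$ with $\mu(N(v))\ge D/2$ leaves $U$ with probability at least $1/80$;
\item\label{o3} $h\le16\,\E[\min\{1,\mu(\gain)\}]+2\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Points outside $H$ are marked independently with their original probabilities, so~\ref{o1} follows from Observation~\ref{obs:loss}. For $u\in V\setminus H$ and $v\in N(u)$, let $\mathcal I_{uv}$ be the event that $u$ is the only marked point of $N(u)\cup N(v)$. It has probability at least $\frac78t\mu(u)$. It implies that $u$ is a pivot and that $v$ joins the cluster of $u$. For fixed $v$, these events are disjoint. In the situation of~\ref{o2} we have $t\mu(N(v))\ge1/32$, so their probabilities sum to at least $\frac78(\frac1{32}-\frac1{64})\ge\frac1{80}$.

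For~\ref{o3}, let
\[
\Gamma:=\sum_{y\in Y\setminus A}\ \sum_{v\in N(y)\cap H}\mu(v)\mathbf 1[\mathcal I_{yv}]
\qquad\text{and}\qquad
\beta:=t\sum_{y\in Y\setminus A}\mu(y)\,\mu(N(y)\cap H).
\]
Then $\Gamma\le\mu(\gain)$ and $\E[\Gamma]\ge\beta/2$. By the symmetry of $N$,
\[
t\sum_{y\in Y}\mu(y)\,\mu(N(y)\cap H)=t\sum_{v\in H}\mu(v)c(v)\ge h/2 .
\]
The terms with $y\in A$ contribute at most $a\le\zeta$, so $\beta\ge h/2-\zeta$. Moreover, $\Gamma$ is at most the sum of $\mu(N(y)\cap H)$ over the marked points $y\in Y\setminus A$. This is a sum of independent variables in $[0,1/2]$ with total mean $\beta$. Hence $\E[\Gamma^2]\le\beta(\beta+1)$. With $\theta:=1/(\beta+1)$, we have $\min\{1,x\}\ge\theta x-\theta^2x^2/4$ for all $x\ge0$. Therefore
\[
\E[\min\{1,\Gamma\}]\ge\frac{\beta}{4(\beta+1)}\ge\frac{\min\{1,\beta\}}8\ge\frac{h/2-\zeta}8 .\qedhere
\]
\end{proof}

\paragraph{Counting phases.}
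An advance is \emph{slow} if its color is critical during the round, and \emph{fast} otherwise. We cut the sequence of rounds after each round with an advance, and between any two consecutive rounds with different scales. The resulting pieces are the \emph{phases}. Algorithm~\ref{alg} must guess a scale in each phase, so we need far fewer than $L$ phases. This is the purpose of the targets and of the factor $R$.

\begin{lemma}\label{lem:phases}
Every run of the guided process has $O(\gamma^5K^4)$ slow advances and at most $P$ phases, for a fixed number $P=O(\gamma K^6)$. Moreover, $\sum_{\text{rounds}}\min\{1,\mu(\gain)\}\le2P$.
\end{lemma}
\begin{proof}
Levels never decrease and lie in $[1,2^L]$. At a fast advance we have $s_\ell\ge\eta^2Rg_\ell=2^Kg_\ell$, so the level grows by a factor of at least $2^K$. Thus there are at most $\gamma L/K=\gamma K^6$ fast advances. By Lemma~\ref{lem:lucky}, a jump multiplies some level by at least $\eta^2\Delta\ge\sqrt\Delta$. Thus there are at most $2\gamma K^3$ jumps.

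At early times, unless the process aborts, a target can disappear only by being dropped or by being matched in a jump. By Observation~\ref{obs:targets}, the number of targets created at early times is therefore at most $(\gamma+1)+\gamma+\gamma\cdot2\gamma K^3=O(\gamma^2K^3)$.

Every advance multiplies $\hat s_\ell$ by at least $1+\eta^2/2$, since $\eta\sigma_\ell\ge\eta^2g_\ell\ge\eta^2\hat s_\ell/2$. We charge each slow advance in an early round to a target $O$ that its color $\ell$ blocks. When $O$ became a target, we had $w_\ell(O\cap U)<\eta Rg_\ell$. So $\ell$ no longer blocks $O$ once $\hat s_\ell$ has grown by a factor of $2R$. Each pair $(O,\ell)$ is thus charged $O(\eta^{-2}\log R)=O(\gamma^2K)$ times, for a total of $O(\gamma^5K^4)$.

Just before~\ref{r4} is used, every pending ball $O$ is active, so $\mu(O\cap U)\le D\le\Delta^2$ and $w_\ell(O\cap U)\le\eta R\Delta^2g_\ell$. Hence $\ell$ is never critical again once $\hat s_\ell$ has grown by a further factor of $2R\Delta^2$. This allows $O(\gamma^2K^4)$ more slow advances per color, which proves the first claim.

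The scale changes only if a color advances or the set of critical colors changes. At early times, the latter happens only when a target is created or a color ceases to block a target. (A matched target has no points in $U$, so no color blocks it.) This gives $O(\gamma^3K^3)$ changes. Rule~\ref{r4} causes at most one more, and afterwards the set only shrinks. The number of phases is thus $O(\gamma K^6+\gamma^5K^4)=O(\gamma K^6)$.

Within a phase, no color advances before the last round. So the rounds before the last one together gain $w_\ell$-weight less than $\eta\sigma_\ell$ for each $\ell$, and hence $\mu$-weight less than $\gamma\eta<1$. The last round adds at most $1$ to the sum.
\end{proof}

We call a run \emph{successful} if it stops by rule~\ref{r1} and satisfies
\begin{equation}\label{eq:success}
\sum_{\text{rounds}}\mu(\loss)\le\frac1R
\qquad\text{and}\qquad
\sum_{\text{ordinary rounds}}h\le264P ,
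\end{equation}
where each term uses the function $\mu$ of its own round. Each lucky round ends a phase. Together with~\eqref{eq:damped}, this shows that a run satisfying~\eqref{eq:success} has only $O(P)$ rounds with $j\ge1$.

\begin{lemma}\label{lem:success}
A run is successful with probability at least $1/2$. If a successful run ends with levels $g$, then $g\in\mathcal G$ and the final state is $g$-good.
\end{lemma}
\begin{proof}
We exclude four events, each of probability at most $1/8$. By Lemmas~\ref{lem:lucky} and~\ref{lem:ordinary}\ref{o1}, the first sum in~\eqref{eq:success} has expectation at most $8\zeta M=1/(8R)$. By Lemmas~\ref{lem:ordinary}\ref{o3} and~\ref{lem:phases}, the second has expectation at most $32P+2\zeta M\le33P$. So each inequality in~\eqref{eq:success} fails with probability at most $1/8$.

The third event is an abort caused by a marked target. In an early round, $\pi$ marks a point of a target with probability at most $\gamma^2R/\Delta^2$, by Observation~\ref{obs:targets}. An outcome $\omega$ that is not a jump has guided probability at most $(4\Delta/\zeta)\pi(\omega)$. This holds by Lemma~\ref{lem:lucky} in a lucky round, and because $1/(1-h)\le2$ in an ordinary round. So the event has probability at most $4\gamma^2RM/(\zeta\Delta)=2^{O(K)-K^4}\le1/8$.

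The fourth event is that there are too many rounds with $j=0$. Within a phase, $\mu$ is fixed and the sets $V$ and $N(v)$ only shrink, so $D$ does not increase. As $1\le D\le2^L/\eta$, a phase splits into $O(L)$ intervals on which $i:=\lfloor\log_2D\rfloor$ is constant. Condition on the history up to the start of such an interval. If the interval has more than $q$ rounds with $j=0$, then some point $v$ survives the first $q$ of them while satisfying $\mu(N(v))\ge2^i\ge D/2$. By Lemma~\ref{lem:ordinary}\ref{o2}, this has probability at most $n(79/80)^q$. So an interval has $O(L)$ such rounds in expectation, and the whole run has $O(PL^2)=O(L^3)$. By Markov's inequality, their number is $O(L^3)$ with probability at least $7/8$.

If none of the four events occurs, the run has $O(L^3+P)<M$ rounds. It therefore stops by~\ref{r1} and is successful.

Now consider a successful run with final levels $g$. Every scale it used has $\sigma_\ell\le\eta Rg_\ell$, so the total $w_\ell$-weight lost is at most $\eta g_\ell\le g_\ell/4$. The dropped balls contribute at most $\gamma\eta g_\ell=g_\ell/4$ to~\eqref{eq:balance}. As $s_\ell\ge g_\ell$, we obtain $w_\ell(X\setminus W)\le b_\ell-g_\ell/2$. This implies $g_\ell\le2b_\ell$. Since the initial levels exceed $(\delta_\ell+1)/2$, we have $g\in\mathcal G$.

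Let $\mathcal W$ consist of the clusters of correct pivots and the sets $O\cap U$ for pending $O$. Its union is $W$, and its members correspond to distinct reference balls that were not dropped. If $\gamma$ balls were dropped, we are in case~\ref{good:lp} of Definition~\ref{def:good}. Otherwise no ball is pending, and we are in case~\ref{good:dp}.
\end{proof}

It remains to compare the two processes.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:success}, there is $g\in\mathcal G$ such that, with probability at least $2^{-L-1}$, the guided run is successful and ends with levels $g$. A run is determined by its \emph{transcript}, which lists $\sigma$, $j$, and the marked set for each round. The transcript also determines when the run stops, so no successful transcript is a proper prefix of another. Fix a successful transcript with final levels $g$. It suffices to show that Algorithm~\ref{alg} begins with this transcript with probability at least $2^{-O(L)}\prod_\ell(\delta_\ell+1)/g_\ell$ times its guided probability. We bound this ratio round by round.

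\emph{Parameters.} The guided choice of $(\sigma,j)$ is determined by the past. If $j=0$ and the round is not the first of its phase, the algorithm makes the same choice with probability at least $1-1/M$. These rounds together contribute a factor of at least $1/4$. In each of the $O(P)$ other rounds, the probability is at least $1/(M|\Sigma|(2L+1))=L^{-O(\gamma)}$.

\emph{Marks in ordinary rounds.} The ratio is the $\pi$-probability that no point of $H$ is marked, which is at least $1-h\ge e^{-2h}$. By~\eqref{eq:success}, these rounds contribute $2^{-O(P)}$.

\emph{Marks in lucky rounds.} Let $\ell$ be the color from Lemma~\ref{lem:lucky}, with levels $g^-_\ell$ before and $g^+_\ell$ after the round. The ratio is at least
\[
\frac{\zeta}{4c(y)}\ge\frac{\zeta\eta\sigma_\ell}{4g^+_\ell}
=\frac{\eta^2}{256M}\cdot\frac{g^-_\ell}{g^+_\ell}\cdot
\begin{cases}1&\text{if the advance is fast,}\\1/R&\text{if it is slow.}\end{cases}
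\]
There are at most $P$ lucky rounds. As levels never decrease, the product of the factors $g^-_\ell/g^+_\ell$ over these rounds is at least $\prod_\ell(\delta_\ell+1)/(2g_\ell)$.

Altogether, by Lemma~\ref{lem:phases}, the ratio for the transcript is at least
\[
L^{-O(\gamma P)}\cdot R^{-O(\gamma^5K^4)}\cdot\prod_\ell\frac{\delta_\ell+1}{g_\ell}.
\]
Since $\gamma\le K^{1/3}$, both $\gamma P\log L=O(\gamma^2K^6\log K)$ and $\gamma^5K^4\log R=O(\gamma^5K^5)$ are $O(K^7)=O(L)$.
\end{proof}

\section{The lottery model}\label{sec:lottery}

Let $\mathcal F(r)$ be the family of \gckc solutions of radius $r$. Anegg et al.~\cite[Section~3.1]{AAKZ22} reduce Fair \gckc to a version of \gckc with one additional covering constraint, whose weights are encoded in binary. We solve that version as follows.

\begin{lemma}\label{lem:weighted}
Let $\alpha\in\Z_{\ge0}^X$ and $\tau\in\Z$ be such that $\alpha(B(C,r))\ge\tau$ for some $C\in\mathcal F(r)$. A randomized algorithm finds $C'\in\mathcal F(2r)$ with $\alpha(B(C',2r))\ge\tau$ in time $2^{\poly(\gamma)}\cdot\Lambda^2$ times a polynomial in the input length.
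\end{lemma}

We first recall the reduction, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
By Farkas' lemma, a family $\mathcal H\subseteq\mathcal F(r)$ supports a feasible distribution of radius $r$ if and only if the following system in $(\alpha,\nu)$ is infeasible:
\begin{equation}\label{eq:dual}
\alpha\ge0,\qquad\sum_{u\in X}p(u)\alpha(u)\ge\nu+1,\qquad\alpha(B(C,r))\le\nu\quad\forall C\in\mathcal H .
\end{equation}
We try all distances as values of $r$. Suppose that $r$ is the optimal radius. We run the ellipsoid method on the system~\eqref{eq:dual} for radius $2r$ and $\mathcal H=\mathcal F(2r)$. If a query point satisfies the first two conditions, then some $C\in\mathcal F(r)$ has $\alpha(B(C,r))>\nu$. After clearing denominators, Lemma~\ref{lem:weighted} with $\tau=\nu+1$ finds a set $C'\in\mathcal F(2r)$ whose constraint is violated. Thus every query is answered with a violated constraint.

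All constraints have polynomial encoding length. So after $\poly(I)$ queries, the constraints found form an infeasible system~\cite[Chapter~6]{GLS88}. The sets found then support a feasible distribution of radius $2r$, which we compute by linear programming. Repeating each call polynomially often keeps the total error probability below $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Take the balls around $C$ as the reference solution. Let $\alpha^*$ be the largest value of $\alpha$ on $F(Y^*)\setminus Y^*$, or $0$ if this set is empty. If $\alpha^*>0$, we guess $y\in Y^*$ and $u\in F(y)\setminus Y^*$ with $\alpha(u)=\alpha^*$. We open $y$, delete $F(y)$ from $X$ and from all balls, and decrease $k$ by $1$ and $\tau$ by $\alpha(F(y))$. A reference ball containing $y$ becomes empty and is removed. The budgets $z_\ell$ stay the same. Whether or not $\alpha^*>0$, the resulting instance satisfies
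\[
\alpha(Y^*)\ge\tau+\alpha^*\qquad\text{and}\qquad\alpha(v)\le\alpha^*\quad\text{for all }v\in F(Y^*)\setminus Y^* .
\]
We add the weight function $w_0(v):=\min\{\lceil n\alpha(v)/\alpha^*\rceil,\,n^2+1\}$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. We also guess its budget $z_0:=w_0(X\setminus Y^*)$. In total there are polynomially many guesses.

Apply Lemma~\ref{lem:key} to the $\gamma+1$ weight functions $w_0,\dots,w_\gamma$, with $\delta=0$. Since $g_\ell\le2(z_\ell+1)$, it takes $2^{\poly(\gamma)}n^{O(1)}\Lambda$ runs of Algorithm~\ref{alg} to see a good state with probability at least $1-2^{-n}$. Its set $W$ satisfies $w_\ell(X\setminus W)\le z_\ell$ for $\ell=0,\dots,\gamma$. As $W\subseteq F(Y^*)$, the inequality for $\ell=0$ gives
\[
w_0(Y^*\setminus W)\le w_0(W\setminus Y^*)\le n^2 .
\]
So no point of $Y^*\setminus W$ has the capped weight $n^2+1$, and
\[
\alpha(Y^*\setminus W)\le\frac{\alpha^*}n\,w_0(Y^*\setminus W)\le\frac{\alpha^*}n\,w_0(W\setminus Y^*)\le\alpha(W\setminus Y^*)+\alpha^* .
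\]
Hence $\alpha(W)\ge\tau$.

In case~\ref{good:lp} we have $|\mathcal W|\le k-\gamma-1$. We apply Lemma~\ref{lem:lp} to the clusters and the sets $B\cap U$, with the weight functions $\alpha,w_1,\dots,w_\gamma$. In case~\ref{good:dp} we run a dynamic program over the clusters. For each number of selected clusters and each vector in $\prod_{\ell=1}^\gamma\{0,\dots,z_\ell\}$ of discarded color weights, it stores the least discarded $\alpha$-weight, where $U$ counts as discarded. This takes time $\Lambda$ times a polynomial. We apply both procedures to every state. On the good state, one of them yields at most $k$ flowers that meet all requirements.
\end{proof}

\section{Hardness of improving the exponent}\label{sec:hard}

Jia et al.~\cite{JSS22} observed that two colors can encode Subset Sum with small numbers. We spread the digits of large numbers over several colors, and use the following result.

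\begin{theorem}[Abboud, Bringmann, Hermelin, and Shabtay~\cite{ABHS22}]\label{thm:ss}
Under SETH, there is no $\xi>0$ for which Subset Sum with $N$ numbers and target $T$ can be solved in time $T^{1-\xi}\cdot2^{o(N)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider $N$ numbers in $[T]$. Put $q:=\gamma-1$ and $Q:=\lceil(T+1)^{1/q}\rceil$, and let $v_i\in\{0,\dots,Q-1\}^q$ be the vector of base-$Q$ digits of the $i$th number. A subset has sum $T$ if and only if its digit vectors add up to a vector $(m_1,\dots,m_q)\in\{0,\dots,NQ-1\}^q$ with $\sum_\ell m_\ell Q^{\ell-1}=T$. In such a vector, $m_1,\dots,m_{\ell-1}$ determine $m_\ell$ modulo $Q$. So there are at most $N^q$ such vectors, and they are easy to list.

For each such vector and each $k\in[N]$, we build an instance on the line. The $i$th number becomes a group of $qQ$ consecutive integers. Of these, $(v_i)_\ell$ have color $\ell$ for each $\ell\in[q]$, and the rest have color $\gamma$. Distinct groups are more than $\rho qQ$ apart. The requirements are $m_1,\dots,m_q$ and $m_\gamma:=kqQ-\sum_{\ell\le q}m_\ell$. We skip the instance if some $m_\ell$ lies outside $[0,|X_\ell|]$.

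If $k$ of the digit vectors add up to $(m_1,\dots,m_q)$, there is a solution of radius $qQ$, and a $\rho$-approximation finds one of radius at most $\rho qQ$. Conversely, a solution of radius at most $\rho qQ$ meets at most $k$ groups. The requirements sum to $kqQ$, so it covers exactly $k$ whole groups and meets each requirement with equality. These groups give a subset of sum $T$.

Each instance has $n=NqQ$ points. Running time $O(n^{q-\xi})$ would thus solve Subset Sum in time $T^{1-\xi/q}\cdot N^{O(q)}$, contradicting Theorem~\ref{thm:ss}.
\end{proof}

\section{Conclusion}

We have shown that, up to a factor of $2^{\poly(\gamma)}n^{O(1)}$, a $2$-approximation for Colorful $k$-Center costs no more than the dynamic program for far-apart clusters, and that this dependence on the budgets is optimal under SETH.

Our algorithms use the metric only through the inclusion $F(v)\subseteq B(v,2r)$. In the supplier version, take $X$ to be the set of clients, and take one ball of radius $r$ for each facility. Then $F(v)$ lies within distance $3r$ of every facility whose ball contains $v$. So Theorems~\ref{thm:main}, \ref{thm:tradeoff}, and~\ref{thm:fair} hold for that version with factor $3$, where $n$ counts clients and facilities.

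We leave two questions open.
\begin{enumerate}
\item Can Theorem~\ref{thm:tradeoff} be achieved deterministically, or with $2^{O(\gamma)}$ in place of $2^{\poly(\gamma)}$?
\item Can the outlier budgets $z_\ell$ in the running time be replaced by the requirements $m_\ell$?
\end{enumerate}

\appendix
\section{Technical lemmas}\label{app}

The first proof is the argument of~\cite{BIPV19}, which builds on~\cite{CGK16,HPST19}, phrased for set systems.

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Denote the weights by $w_\ell$ and the requirements by $m_\ell$. By linear programming, we find $x\in[0,1]^X$ and $y\ge0$ with $\sum_By(B)\le k'$, with $x(u)\le\sum_{B\ni u}y(B)$ for all $u$, and with $\sum_uw_\ell(u)x(u)\ge m_\ell$ for all $\ell$. While there is an unassigned point of positive $x$-value, pick one of largest value, call it $u_i$, and assign to it the set $S_i$ of all unassigned points of $F(u_i)$.

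No set of the system contains two of the points $u_i$, so $\sum_ix(u_i)\le k'$. By the greedy choice, $\sum_iw_\ell(S_i)x(u_i)\ge m_\ell$. Hence the minimum of $\sum_i\lambda_i$, subject to $0\le\lambda_i\le1$ and $\sum_iw_\ell(S_i)\lambda_i\ge m_\ell$ for all $\ell$, is at most $k'$. An optimal vertex has at most $k'$ entries equal to $1$ and at most $\gamma$ fractional entries. We return the flowers $F(u_i)$ with $\lambda_i>0$.
\end{proof}

The second proof combines rounding with fast convolution along a binary tree, as is common in approximation schemes for Subset Sum and Partition (see, e.g.,~\cite{MWW19}).

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Build a binary tree of depth at most $L$, with one leaf for each cluster and one for $U$. Each node stores a list of pairs $(i,x)\in\Z_{\ge0}\times\Z_{\ge0}^\gamma$. A pair certifies that one can select $i$ clusters below the node so that the unselected leaves below it have total weight vector at most $x$. The leaf of a cluster $S$ stores $(1,0)$ and $(0,w(S))$, and the leaf of $U$ stores $(0,w(U))$. At every node, we discard all pairs with $i>k$ or with $x_\ell\ge b_\ell$ for some $\ell$.

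Put $N_\ell:=\lceil16Lb_\ell/g_\ell\rceil$. At an inner node, we do the following for every $e\in\{0,\dots,L\}^\gamma$. In copies of the lists of both children, replace each $x_\ell$ by $\lceil x_\ell/2^{e_\ell}\rceil$, and keep the pairs for which this value is at most $N_\ell$ for all $\ell$. Compute all sums of one pair from each list, multiply coordinate $\ell$ by $2^{e_\ell}$, and add the results to the list of the node. With a mixed-radix encoding, the sums are obtained from one product of polynomials of degree $O(n\prod_\ell(2N_\ell+1))$. Using the fast Fourier transform, the total time is $\poly(n)\,L^{O(\gamma)}\prod_\ell b_\ell/g_\ell$, which is within the claimed bound.

We only round up, so every pair at the root certifies a valid selection. It can be recovered top-down within the same time bound, by scanning one rounded list and looking up the complement in the other.

It remains to show that the list at the root is non-empty. Given vectors $x,x'$ stored at two siblings, take $e_\ell\ge0$ minimal with $\max\{x_\ell,x'_\ell\}\le N_\ell2^{e_\ell}$. If $e_\ell=0$, there is no rounding error in coordinate $\ell$. Otherwise the error is at most $2\cdot2^{e_\ell}\le4(x_\ell+x'_\ell)/N_\ell$. Follow the selection $\mathcal W$ up the tree with these choices. At every node, coordinate $\ell$ of its vector is at most
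\[
\Big(1+\frac4{N_\ell}\Big)^L\Big(b_\ell-\frac{g_\ell}2\Big)\le e^{g_\ell/(4b_\ell)}\cdot b_\ell\,e^{-g_\ell/(2b_\ell)}<b_\ell .
\]
So its pair is never discarded.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHS22} Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Transactions on Algorithms \textbf{18}(1) (2022). arXiv:1704.04546

\bibitem{ACN08} Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. Journal of the ACM \textbf{55}(5) (2008)

\bibitem{AAKZ22} Anegg, G., Angelidakis, H., Kurpisz, A., Zenklusen, R.: A technique for obtaining true approximations for $k$-center with covering constraints. Mathematical Programming \textbf{192} (2022). arXiv:2007.03946

\bibitem{AVZ22} Anegg, G., Vargas Koch, L., Zenklusen, R.: Techniques for generalized colorful $k$-center problems. In: ESA (2022). arXiv:2207.02609

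\bibitem{BIPV19} Bandyapadhyay, S., Inamdar, T., Pai, S., Varadarajan, K.: A constant approximation for colorful $k$-center. In: ESA, pp. 12:1--12:14 (2019)

\bibitem{CGK16} Chakrabarty, D., Goyal, P., Krishnaswamy, R.: The non-uniform $k$-center problem. In: ICALP, pp. 67:1--67:15 (2016)

\bibitem{CKMN01} Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA, pp. 642--651 (2001)

\bibitem{DYW19} Ding, H., Yu, H., Wang, Z.: Greedy strategy works for $k$-center clustering with outliers and coreset construction. In: ESA (2019). arXiv:1901.08219

\bibitem{Gon85} Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoretical Computer Science \textbf{38}, 293--306 (1985)

\bibitem{GLS88} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HPST19} Harris, D.G., Pensyl, T., Srinivasan, A., Trinh, K.: A lottery model for center-type problems with outliers. ACM Transactions on Algorithms \textbf{15}(3), 36:1--36:25 (2019)

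\bibitem{HS85} Hochbaum, D.S., Shmoys, D.B.: A best possible heuristic for the $k$-center problem. Mathematics of Operations Research \textbf{10}(2), 180--184 (1985)

\bibitem{HN79} Hsu, W., Nemhauser, G.L.: Easy and hard bottleneck location problems. Discrete Applied Mathematics \textbf{1}(3), 209--215 (1979)

\bibitem{JSS22} Jia, X., Sheth, K., Svensson, O.: Fair colorful $k$-center clustering. Mathematical Programming \textbf{192}, 339--360 (2022). arXiv:2007.04059

\bibitem{Luby86} Luby, M.: A simple parallel algorithm for the maximal independent set problem. SIAM Journal on Computing \textbf{15}(4), 1036--1053 (1986)

\bibitem{MWW19} Mucha, M., W\k{e}grzycki, K., W{\l}odarczyk, M.: A subquadratic approximation scheme for Partition. In: SODA (2019)
\end{thebibliography}
\end{document}
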